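# The exact approximability of bilevel ESG multi-portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bilevel problem of a firm that divides an incentive budget among its accounts in order to maximize their overall ESG score at Nash equilibrium. The accounts are long-only and are coupled by a symmetric positive semidefinite market impact matrix. For accounts of comparable size, we determine how close to the global optimum a polynomial-time algorithm can get. With scores scaled to $[0,1]$, if the optimum is $c$, then the score $c-1+e^{-c}$ can be reached up to any fixed accuracy, and improving this guarantee is NP-hard for every $c\in(0,1]$. The best possible additive error is therefore $1-1/e$. The optimal algorithm ranks the accounts and pays them according to an explicit schedule. For accounts of arbitrary size, its guarantee decreases by at most the wealth share of the largest account. We also find the exact trade-off when the algorithm is given a larger budget, and we show that neither the size condition nor the symmetry of market impact can be dropped unless P = NP.

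**Keywords** Sustainable investment · Multi-portfolio selection · Nash equilibrium problems · Bilevel optimization · Hardness of approximation

**Mathematics Subject Classification** 90C26 · 90C33 · 90C60 · 91A65 · 91G10

## 1 Introduction

Asset managers are increasingly judged on the Environmental, Social and Governance (ESG) profile of the wealth they administer. That wealth belongs to clients who have their own views on risk and return, so a firm can improve its profile only by influencing their choices. Moreover, those choices interact: orders are executed together, and each account bears the price impact of the others (see O'Cinneide et al. 2006; Yang et al. 2013; Lampariello et al. 2021). A client who is paid to buy a sustainable asset makes it more expensive for everyone else.

Cesarone et al. (2023) describe this situation by a bilevel program. At the upper level, the firm sets one incentive rate per account. At the lower level, the accounts play a Nash game of mean-variance type. Building on Lampariello and Sagratella (2020), they give a method whose limit points are stationary for a relaxed version of the program. Stationarity, however, does not tell the firm how much of the achievable ESG score it has obtained. We ask how much of it can be guaranteed by any efficient method when the incentives come out of a given budget.

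General complexity results do not answer this question. Linear bilevel and single-leader multi-follower programs are NP-hard (Jeroslow 1985; Hansen et al. 1992; Aussel et al. 2026), but here the leader can only reward the very quantity that it wants to increase. The closest positive results we know are those of Levi et al. (2017, 2019), who prove optimality and worst-case guarantees for uniform subsidies to the producers of a single good. Galeotti et al. (2020) characterize optimal targeting in network games with unconstrained actions and a quadratic intervention cost. Tight constants are also known for budgeted procurement and compensation in large markets (Anari et al. 2014; Anagnostides et al. 2026), where the lower bounds stem from costs being private. In our problem all data are known, and the difficulty comes from constrained substitution among many assets. To our knowledge, no global approximation guarantee or hardness threshold was available for it.

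With scores scaled to $[0,1]$, long-only accounts, and the convexity conditions of Assumption A below, our contributions are as follows.

- We give a deterministic polynomial-time algorithm that, if the optimum is $c$, reaches $c-1+e^{-c}-\gamma$ up to any prescribed accuracy, where $\gamma$ is the wealth share of the largest account. Given a target $c$, a randomized version obtains this in expectation without using returns, covariances or market impact.
- We give a global approximation scheme for any fixed number of accounts. This removes the term $\gamma$ when the accounts have comparable sizes.
- We prove that improving on the curve $c-1+e^{-c}$ at any $c\in(0,1]$ is NP-hard, even for accounts of equal size. Both bounds extend to algorithms that may spend a multiple of the budget.
- We show that the curve becomes NP-hard to attain if one account may dominate, or if market impact is not symmetric. The second fact bears on the question, left open by Cesarone et al. (2023), of what happens without a potential.

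Our analysis of the algorithm borrows the idea of summing unilateral deviations from smoothness arguments (Roughgarden 2015). The payment schedule has the shape of the indifference distributions of first-price auctions, a setting where smoothness also produces the constant $1-1/e$ (Syrgkanis and Tardos 2013). Random linear incentives appear in robust contracting as well (Kambhampati et al. 2025).

Section 2 presents the model and states the main result. Section 3 contains the algorithms, and Sect. 4 the matching lower bound. Section 5 examines the assumptions, and Sect. 6 concludes.

## 2 Problem model

### 2.1 A single-leader multi-follower framework with an incentive budget

There are $K$ assets and $N$ accounts. Account $\nu$ has wealth $b^\nu>0$ and current position $v^\nu$. It chooses a portfolio $y^\nu$ in a nonempty polytope $Y_\nu$, which is described by linear inequalities and is contained in the unit simplex of $\mathbb R^K$. Let $Y\triangleq Y_1\times\dots\times Y_N$. We choose units so that

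$$\sum_\nu b^\nu=1,\qquad ESG\in[0,1]^K,$$

and we write $\gamma\triangleq\max_\nu b^\nu$. The contribution of account $\nu$ to the firm's score is $S_\nu(y)\triangleq b^\nu ESG^Ty^\nu\in[0,b^\nu]$.

As in Cesarone et al. (2023), given a rate $\tau^\nu\ge0$, account $\nu$ minimizes over $y^\nu\in Y_\nu$

$$\theta_\nu\triangleq-b^\nu(\mu^\nu)^Ty^\nu+\frac{\rho^\nu}{2}(b^\nu)^2(y^\nu)^T\Sigma^\nu y^\nu+b^\nu(y^\nu-v^\nu)^T\Omega\sum_{\lambda=1}^N b^\lambda(y^\lambda-v^\lambda)-\tau^\nu S_\nu(y).\tag{1}$$

Here $\mu^\nu$ and $\Sigma^\nu$ are the account's expected returns and covariance matrix, $\rho^\nu\ge0$ is its risk aversion, and $\Omega$ is the market impact matrix. All data are rational. Except in Sect. 5.2, we work under the conditions of that paper.

**Assumption A** The matrices $\Omega$ and $\Sigma^\nu$ are symmetric and positive semidefinite, and $\Omega+\rho^\nu\Sigma^\nu$ is positive definite for every $\nu$.

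As recalled below, the game then has a unique equilibrium $y(\tau)$. We denote its score by $S(\tau)\triangleq\sum_\nu S_\nu(y(\tau))$. The monetary incentive assigned to account $\nu$ is $b^\nu\tau^\nu$, so a firm with budget $B>0$ faces the problem

$$\mathrm{OPT}(B)\triangleq\max_{\tau\in T(B)}S(\tau),\qquad T(B)\triangleq\Big\{\tau\in\mathbb R^N_+:\ \sum_\nu b^\nu\tau^\nu\le B\Big\}.\tag{2}$$

This is problem (5) of Cesarone et al. (2023) with upper-level feasible set $T(B)$.

### 2.2 The potential and the main result

Write $\|d\|_\Omega^2\triangleq d^T\Omega d$, and similarly for $\Sigma^\nu$. The game has the potential $p(\tau,y)\triangleq f(y)-\sum_\nu\tau^\nu S_\nu(y)$, where

$$f(y)\triangleq\sum_\nu\Big[-b^\nu(\mu^\nu)^Ty^\nu+\frac{\rho^\nu}2\|b^\nu y^\nu\|^2_{\Sigma^\nu}+\frac12\|b^\nu(y^\nu-v^\nu)\|_\Omega^2\Big]+\frac12\Big\|\sum_\nu b^\nu(y^\nu-v^\nu)\Big\|_\Omega^2.\tag{3}$$

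Since $f$ is strongly convex, $y(\tau)$ is the unique minimizer of $p(\tau,\cdot)$ on $Y$. It is continuous in $\tau$, so the maximum in (2) is attained. Convex quadratic programs with rational data can be solved exactly in polynomial time (Kozlov et al. 1980), and their multipliers can then be found by linear programming. In particular, we can compute $y(\tau)$ and

$$V(\tau)\triangleq\max_{y\in Y}\Big\{\sum_\nu\tau^\nu S_\nu(y)-f(y)\Big\}.$$

Let $\bar\tau$ solve (2), and let $\bar y\triangleq y(\bar\tau)$. For $y\in Y$, put $d^\nu\triangleq b^\nu(\bar y^\nu-y^\nu)$ and $D\triangleq\sum_\nu d^\nu$. The optimality condition of account $\nu$ and formula (3) give, respectively,

$$\nabla_{y^\nu}f(\bar y)^T(\bar y^\nu-y^\nu)\le\bar\tau^\nu\big(S_\nu(\bar y)-S_\nu(y)\big),\tag{4}$$

$$\big(\nabla_{y^\nu}f(\bar y)-\nabla_{y^\nu}f(y)\big)^T(\bar y^\nu-y^\nu)=\rho^\nu\|d^\nu\|^2_{\Sigma^\nu}+\|d^\nu\|_\Omega^2+(d^\nu)^T\Omega D.\tag{5}$$

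These relations imply that, from any profile, the costs of moving unilaterally to the optimal portfolios add up to at most the budget.

**Proposition 2.1** *For every $y\in Y$,*

$$\sum_\nu\big[f(\bar y^\nu,y^{-\nu})-f(y)\big]\le B.$$

*Proof* Expanding the quadratic function $f$, and using (5) and then (4), we get

$$\begin{aligned}f(\bar y^\nu,y^{-\nu})-f(y)&=\nabla_{y^\nu}f(y)^T(\bar y^\nu-y^\nu)+\tfrac{\rho^\nu}2\|d^\nu\|_{\Sigma^\nu}^2+\|d^\nu\|_\Omega^2\\&=\nabla_{y^\nu}f(\bar y)^T(\bar y^\nu-y^\nu)-\tfrac{\rho^\nu}2\|d^\nu\|_{\Sigma^\nu}^2-(d^\nu)^T\Omega D\\&\le b^\nu\bar\tau^\nu-(d^\nu)^T\Omega D.\end{aligned}$$

The sum over $\nu$ is at most $B-\|D\|_\Omega^2$. □

We allow an algorithm to spend $\kappa B$ while it is compared with $\mathrm{OPT}(B)$. Throughout, $\kappa\ge1$ is a fixed rational number, and the main case is $\kappa=1$. Define

$$\Gamma_\kappa(c)\triangleq c-\frac{1-e^{-\kappa c}}{\kappa},\qquad c\in[0,1].\tag{6}$$

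**Theorem 2.2** *Under Assumption A, the following statements hold.*

*(i) For every integer $m\ge1$, a deterministic algorithm that solves $O(N^2m^2)$ lower-level problems finds $\tau\in T(\kappa B)$ with*
$$S(\tau)\ge\Gamma_\kappa(\mathrm{OPT}(B))-\frac{\gamma}{\kappa}-\frac3m.$$

*(ii) Fix $C\ge1$ and $\delta>0$. On instances with $\gamma\le C/N$, a deterministic polynomial-time algorithm finds $\tau\in T(\kappa B)$ with*
$$S(\tau)\ge\Gamma_\kappa(\mathrm{OPT}(B))-\delta.$$

*(iii) Fix $c\in(0,1]$ and a sufficiently small $\delta>0$. It is NP-hard to distinguish between*
$$\mathrm{OPT}(B)\ge c-\delta\qquad\text{and}\qquad\mathrm{OPT}(\kappa B)\le\Gamma_\kappa(c)+\delta.$$
*This holds even if all accounts have the same wealth and risk aversion, $\Sigma^\nu=I$, $v^\nu=0$, and each $Y_\nu$ is the unit simplex.*

Thus, for accounts of comparable size and unless P = NP, the infimum of the additive errors achievable in polynomial time is $(1-e^{-\kappa})/\kappa$. For $\kappa=1$ this is $1-1/e$. Since $\Gamma_\kappa(c)\le\kappa c^2/2$, part (iii) also rules out any constant-factor approximation.

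## 3 How to approach the global optimum

A common rate for all accounts gives no guarantee when $\kappa=1$. To see this, take equal accounts, two assets with scores $0$ and $1$, $\Omega=0$, $\Sigma^\nu=I$ and $\rho^\nu=\eta B$ with $\eta>0$ small. Let the expected return of the second asset be lower by $(1+\eta)B$. The common rate $B$ produces score $0$. Paying the rate $(1+2\eta)B$ to as many accounts as possible produces a score close to $1$ when $N$ is large.

### 3.1 Paying accounts by rank

A *ranking* $\sigma$ orders the accounts from bottom to top. Let $\ell_\nu(\sigma)$ be the total wealth of the accounts strictly below $\nu$. Given $a\in(0,1]$ and $R>0$, we use the rates

$$\tau^\nu(\sigma)\triangleq t\big(\ell_\nu(\sigma)+\gamma\big),\qquad t(u)\triangleq R\max\Big\{0,\,1-\frac au\Big\}.\tag{7}$$

Set $\psi(a)\triangleq\int_0^1\max\{0,1-a/u\}\,du=1-a+a\ln a$. The intervals $[\ell_\nu,\ell_\nu+b^\nu)$ partition $[0,1)$, and $t$ is nondecreasing and bounded by $R$. Hence every ranking satisfies

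$$\sum_\nu b^\nu\tau^\nu(\sigma)\le\int_0^1t(u+\gamma)\,du\le R\big(\psi(a)+\gamma\big).\tag{8}$$

Let $\sigma^\nu$ be obtained from $\sigma$ by moving $\nu$ to the top and keeping the order of the other accounts. We abbreviate $V(\tau(\sigma))$ and $S(\tau(\sigma))$ to $V(\sigma)$ and $S(\sigma)$. The next inequality says that the score is large unless some such move increases $V$.

**Proposition 3.1** *For every ranking $\sigma$,*

$$S(\sigma)\ge(1-a)\,\mathrm{OPT}(B)-\frac BR-\frac1R\sum_\nu\big[V(\sigma^\nu)-V(\sigma)\big].\tag{9}$$

*Proof* Let $y=y(\tau(\sigma))$ and $\ell_\lambda=\ell_\lambda(\sigma)$. In $\sigma^\nu$, account $\nu$ receives $t(1-b^\nu+\gamma)\ge R(1-a)$. An account $\lambda$ that was above $\nu$ receives $t(\ell_\lambda+\gamma-b^\nu)$, and the remaining rates do not change. Using $(\bar y^\nu,y^{-\nu})$ as a feasible point in the definition of $V(\sigma^\nu)$, we obtain

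$$\begin{aligned}V(\sigma^\nu)-V(\sigma)\ge{}&R(1-a)S_\nu(\bar y)-\big[f(\bar y^\nu,y^{-\nu})-f(y)\big]-t(\ell_\nu+\gamma)S_\nu(y)\\&-\sum_{\lambda\text{ above }\nu}\big[t(\ell_\lambda+\gamma)-t(\ell_\lambda+\gamma-b^\nu)\big]S_\lambda(y).\end{aligned}$$

Sum over $\nu$. With $u=\ell_\lambda+\gamma$, the total coefficient of $-S_\lambda(y)$ is

$$t(u)+\sum_{\nu\text{ below }\lambda}\big[t(u)-t(u-b^\nu)\big].$$

We claim that it is at most $R$. If $u\le a$, it is zero. If $u>a$ and $\nu$ is below $\lambda$, then $u-b^\nu\ge\ell_\lambda>0$, and so

$$t(u)-t(u-b^\nu)\le\frac{Ra\,b^\nu}{u(u-b^\nu)}\le\frac{Ra}{u}\cdot\frac{b^\nu}{\ell_\lambda}.$$

These terms add up to at most $Ra/u$, while $t(u)=R-Ra/u$. This proves the claim. Since $S_\lambda(y)\ge0$, Proposition 2.1 now gives

$$\sum_\nu\big[V(\sigma^\nu)-V(\sigma)\big]\ge R(1-a)\,\mathrm{OPT}(B)-B-R\,S(\sigma),$$

which is (9). □

The curve (6) enters through the identity

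$$(1-a)c-\frac{\psi(a)}{\kappa}=\Gamma_\kappa(c)\qquad\text{for }a=e^{-\kappa c}.\tag{10}$$

**Corollary 3.2** *Let $0\le c\le\mathrm{OPT}(B)$, $a=e^{-\kappa c}$ and $R=\kappa B/(\psi(a)+\gamma)$. Then $\tau(\sigma)\in T(\kappa B)$ for every ranking, and a uniformly random ranking satisfies*
$$\mathbb E\,S(\sigma)\ge\Gamma_\kappa(c)-\gamma/\kappa.$$

*Proof* Feasibility is (8). Every ranking equals $\sigma^\nu$ for exactly $N$ pairs $(\sigma,\nu)$, so the sum in (9) has mean zero. Now use (10). □

This policy depends only on the wealths, the budget and the target $c$. To obtain a deterministic method that does not need $c$, we search locally over rankings and try several values of $a$. For $k=1,\dots,m$, let

$$\psi_k\triangleq\frac1m\sum_{j=1}^m\max\{0,1-k/j\}.$$

This is an upper Riemann sum, and $\psi(k/m)\le\psi_k\le\psi(k/m)+1/m$.

For every $k=1,\dots,m$:

**Step 1** set $a=k/m$ and $R=\kappa B/(\psi_k+\gamma)$, and take any ranking $\sigma$;

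**Step 2** while some $\nu$ satisfies $V(\sigma^\nu)>V(\sigma)+R/(Nm)$, replace $\sigma$ by $\sigma^\nu$;

**Step 3** record $\tau(\sigma)$.

The output is the recorded vector with the largest score.

*Proof of Theorem 2.2(i)* All recorded vectors lie in $T(\kappa B)$ by (8). Since the rates belong to $[0,R]$, the values $V(\sigma)$ lie in an interval of length $R$. Step 2 therefore makes at most $Nm$ replacements for each $k$, and each test needs at most $N$ lower-level problems. Their data have encoding length polynomial in $m$ and in the size of the input.

Let $c=\mathrm{OPT}(B)$ and consider $k=\lceil me^{-\kappa c}\rceil$. When Step 2 stops, (9) yields

$$S(\sigma)\ge\Big(1-\frac km\Big)c-\frac{\psi_k+\gamma}{\kappa}-\frac1m.$$

We have $k/m\le e^{-\kappa c}+1/m$. Also $\psi_k\le\psi(e^{-\kappa c})+1/m$, because $\psi$ is decreasing. The claim follows from (10). □

### 3.2 A fixed number of accounts

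When there are few accounts, we search over target scores and recover the incentives as multipliers. For $z\in\{0,1/m,\dots,1\}^N$, consider the convex quadratic program

$$\begin{aligned}\text{minimize}_{y,\xi}\quad&f(y)+B\xi\\\text{s.t.}\quad&y\in Y,\quad\xi\ge0,\quad ESG^Ty^\nu+\xi\ge z_\nu,\quad\nu=1,\dots,N.\end{aligned}\tag{11}$$

Let $(y,\xi)$ be its solution, let $w_\nu\ge0$ be multipliers of the last $N$ constraints, and put $\tau^\nu=w_\nu/b^\nu$. The KKT conditions give $y=y(\tau)$ and $\sum_\nu w_\nu\le B$, with equality if $\xi>0$. In particular, $\tau\in T(B)$.

**Proposition 3.3** *For one of the $(m+1)^N$ choices of $z$, the resulting incentives satisfy*
$$S(\tau)\ge\mathrm{OPT}(B)-\frac{N+4}{4m}.$$

*Proof* Take $z_\nu=\lfloor m\,ESG^T\bar y^\nu\rfloor/m$. Put $\bar w_\nu=b^\nu\bar\tau^\nu$ and $\Delta_\nu=ESG^T(\bar y^\nu-y^\nu)$. Feasibility in (11) gives $\Delta_\nu\le\xi+1/m$ for all $\nu$, hence $\mathrm{OPT}(B)-S(\tau)\le\xi+1/m$. We may therefore assume that $\xi>0$ and $w\ne\bar w$.

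Let $I=\{\nu:w_\nu>\bar w_\nu\}$ and $h=\sum_{\nu\in I}(w_\nu-\bar w_\nu)$. Since $\sum_\nu w_\nu=B\ge\sum_\nu\bar w_\nu$, we have $h>0$ and $\sum_{\nu\notin I}(\bar w_\nu-w_\nu)\le h$. By complementarity, $\Delta_\nu\ge\xi$ for $\nu\in I$.

Add (4) to the analogous optimality condition at $y=y(\tau)$, and use (5). This gives

$$(w_\nu-\bar w_\nu)\Delta_\nu\le-\|d^\nu\|_\Omega^2-(d^\nu)^T\Omega D\le\tfrac14\|D\|_\Omega^2.\tag{12}$$

Summing the first inequality over all accounts, we get

$$\|D\|_\Omega^2\le\sum_\nu(\bar w_\nu-w_\nu)\Delta_\nu\le-h\xi+h\Big(\xi+\frac1m\Big)=\frac hm.$$

Summing (12) over $I$ then gives $h\xi\le Nh/(4m)$, that is, $\xi\le N/(4m)$. □

For fixed $N$, problem (2) can thus be solved to additive accuracy $\delta$ in time polynomial in $1/\delta$ and the input size, with no excess spending.

*Proof of Theorem 2.2(ii)* If $N\ge2C/\delta$, then $\gamma\le\delta/2$ and we apply part (i) with $m=\lceil6/\delta\rceil$. Otherwise $N$ is bounded by a constant, and we apply Proposition 3.3. □

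## 4 Why one cannot do better

The hard instances have two parts. Accounts holding a small share of the wealth form a *switch*, which incentives can turn on only if a combinatorial problem has a good solution. When the switch is on, market impact moves all other accounts into an asset of score $c$. When it is off, no allocation of the budget raises their average score appreciably above $\Gamma_\kappa(c)$.

We reduce from Label Cover. An instance consists of a bipartite graph without isolated vertices, a finite set of labels, and a set of accepted label pairs for each edge. Its *value* is the largest fraction of edges accepted under a labeling of the vertices. We use the following consequence of the PCP and parallel repetition theorems.

**Theorem 4.1** (Arora et al. 1998; Raz 1998) *For every $\varepsilon\in(0,1)$ there is a number of labels for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\varepsilon$.*

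Fix small rational numbers $\eta,\varepsilon\in(0,1/2)$, with $1/\eta$ an integer, and set

$$B\triangleq1+\eta,\qquad M\triangleq(2+2\kappa)/\varepsilon^2.$$

### 4.1 The switch

Denote left vertices by $l$, right vertices by $r$, and labels by $i,j$. Let $\beta_r$ be the fraction of the edges that meet $r$. We introduce a probability vector $x_l=(x_{li})_i$ for each $l$, and scalars $u_{rj},s_{rj},h_r,s_0,\xi\in[0,1]$. Consider the equations

$$u_{rj}=\frac1{\deg r}\sum_{\text{edges }(l,r)}\ \sum_{i:\,(i,j)\text{ accepted}}x_{li},\qquad u_{rj}+s_{rj}=h_r,\qquad\sum_r\beta_rh_r+s_0=\xi.\tag{13}$$

Let $\mathrm{res}$ be the vector of their residuals. The variable $\xi$ is the state of the switch. Every choice of the $x_l$ extends to a solution of (13) with $\xi=1$: take $h_r=1$, $s_{rj}=1-u_{rj}$ and $s_0=0$.

**Accounts and assets.** Every account has the unit simplex as feasible set, $v^\nu=0$, $\Sigma^\nu=I$ and $\rho^\nu=\varepsilon/2$. Accounts are divided into groups, and each group has its own assets. We call a profile *admissible* if every account holds only assets of its own group.

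There is one *control group* for each vector $x_l$ and each scalar unknown, say $G$ groups in total. Each has $N_0$ accounts of wealth $\eta/(GN_0)$.

- The group of $x_l$ has one asset per label, and $x_l$ is its average portfolio.
- The group of a scalar has two assets, and the scalar is the average weight of the first one.
- The first asset of each group $u_{rj}$ has score $1$. All other control assets have score $0$.

The remaining wealth $1-\eta$ belongs to a set $O$ of *ordinary accounts*, specified later. On admissible profiles, every unknown in (13) equals $G/\eta$ times an entry of the aggregate holdings $X\triangleq\sum_\nu b^\nu y^\nu$.

**Returns and market impact.** Given a convex quadratic function $Q(X)=\frac12X^T\Omega X+g^TX+\text{const}$, we take its Hessian $\Omega$ as the market impact matrix, so that Assumption A holds. We set $\mu^\nu_k=-g_k$ if asset $k$ belongs to the group of $\nu$, and $\mu^\nu_k=-g_k-2\Lambda-1$ otherwise, where

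$$\Lambda\triangleq\|g\|_\infty+1+2\max_{k,k'}|\Omega_{kk'}|+\frac{\kappa B}{\min_\nu b^\nu}.$$

Apart from the term $2\Lambda+1$, the partial derivatives of $\theta_\nu/b^\nu$ with respect to $y^\nu$ are bounded in absolute value by $\Lambda$ on $T(\kappa B)\times Y$. Moving weight into the account's own assets therefore strictly decreases $\theta_\nu$. Hence $y(\tau)$ is admissible for every $\tau\in T(\kappa B)$.

On admissible profiles, (3) gives, up to an additive constant,

$$p(\tau,y)=Q(X)-\sum_\nu\tau^\nu S_\nu(y)+\frac\varepsilon4\sum_\nu\|b^\nu y^\nu\|^2+\frac12\sum_\nu\|b^\nu y^\nu\|_\Omega^2.\tag{14}$$

The third term lies in $[0,\varepsilon/4]$. The functions $Q$ that we use have polynomially bounded coefficients that do not depend on $N_0$, and we take $N_0=\lceil2\max|\Omega_{kk'}|/\varepsilon\rceil$. All accounts of wealth $\eta/(GN_0)$ then contribute between $0$ and $\varepsilon/4$ in total to the last term, and the construction has polynomial size.

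As a result, in each of our reductions the equilibrium will minimize, within $\varepsilon$ and among admissible profiles, a function

$$W(\tau,y)\triangleq M\|\mathrm{res}\|^2+E(\xi,y^O)-\sum_\nu\tau^\nu S_\nu(y).\tag{15}$$

Here $y^O$ collects the ordinary portfolios, and $E$ is continuous and nonnegative with $\min E(1,\cdot)\le1$. We write $\Pi(y^O)\triangleq\sum_{\nu\in O}\tau^\nu S_\nu(y)$.

**Proposition 4.2** *Let $\tau\in T(\kappa B)$, and let $y$ minimize $W(\tau,\cdot)$ within $\varepsilon$ among admissible profiles. Then*

$$\|\mathrm{res}\|\le\varepsilon,\qquad E(\xi,y^O)\le M\varepsilon^2.\tag{16}$$

*(a) If the Label Cover instance has value $1$, there is $\tau\in T(B)$ for which every such $y$ satisfies*
$$E(\xi,y^O)+B(1-\xi)\le\min E(1,\cdot)+5\varepsilon.$$

*(b) If its value is at most $\varepsilon$, then for every such $\tau$ and $y$ there is $\xi'\in[0,2\varepsilon]$ such that, for all admissible ordinary portfolios $y'$,*
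$$E(\xi,y^O)-\Pi(y^O)\le E(\xi',y')-\Pi(y')+\varepsilon.$$

*Proof* A solution of (13) with $\xi=1$ shows that $\min W(\tau,\cdot)\le1$. Since $\sum_\nu\tau^\nu S_\nu\le\kappa B\le2\kappa$, we get $M\|\mathrm{res}\|^2+E\le2+2\kappa=M\varepsilon^2$. This proves (16).

(a) Take a labeling that is accepted on all edges, and let $j(r)$ be the label of $r$. Divide the amount $B\beta_r$ equally among the accounts of group $u_{r,j(r)}$, and give nothing to any other account. By (13) and (16),

$$\sum_\nu\tau^\nu S_\nu(y)=B\sum_r\beta_ru_{r,j(r)}\le B(\xi+2\varepsilon).$$

Hence $W(\tau,y)\ge E(\xi,y^O)-B\xi-4\varepsilon$. On the other hand, the labeling gives a solution of (13) with $\xi=1$ and $u_{r,j(r)}=1$ for every $r$. Thus $\min W(\tau,\cdot)\le\min E(1,\cdot)-B$, and (a) follows.

(b) Keep the portfolios of the groups $x_l$ and $u_{rj}$. Change the other control groups so that

$$h'_r=\max_ju_{rj},\qquad s'_{rj}=h'_r-u_{rj},\qquad s'_0=0,\qquad\xi'=\sum_r\beta_rh'_r.$$

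The first family of residuals is unchanged, and the others vanish. The incentive terms of the control accounts are also unchanged, because the modified groups hold only assets of score zero. Replacing $y^O$ by $y'$ and comparing the values of $W$ gives the stated inequality.

To bound $\xi'$, label each $l$ at random according to $x_l$, and label each $r$ by a maximizer of $u_{rj}$. By (13) and (16), the expected fraction of accepted edges is at least $\xi'-\varepsilon$. Therefore $\xi'\le2\varepsilon$. □

### 4.2 A market that resists all incentives

The ordinary accounts must not respond to direct incentives, however unevenly these are distributed. We achieve this by making their aggregate holdings geometric. For an integer $n\ge1$ and $q\in(0,1)$, define the probability vector

$$\pi_0\triangleq q^n,\qquad\pi_k\triangleq(1-q)q^{n-k},\quad k=1,\dots,n.$$

Its relevant property is

$$\sum_{i<k}\pi_i=q^{n-k+1}=\frac q{1-q}\,\pi_k,\qquad k=1,\dots,n.\tag{17}$$

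**Proposition 4.3** *Let $t_\nu\ge0$, $\nu\in O$, have average $\bar t$. For portfolios $y^\nu$ in the unit simplex on assets $0,\dots,n$, let*
$$\Pi(y)=\frac1{|O|}\sum_{\nu\in O}t_\nu\sum_kk\,y^\nu_k.$$
*There are portfolios $\hat y$ with average $\pi$, and prices $0=\zeta_0\le\dots\le\zeta_n$, such that*

$$\zeta_n-\zeta^T\pi\le\frac q{1-q}\,\bar t,\qquad\Pi(y)\le\Pi(\hat y)+\zeta^T(z-\pi)$$

*for all portfolios $y$, where $z$ denotes their average.*

*Proof* Let $\hat y$ maximize $\Pi$ among portfolios with average $\pi$. By linear programming duality, there is $\zeta$ such that each $\hat y^\nu$ maximizes $\sum_k(t_\nu k-\zeta_k)y^\nu_k$ over the simplex. We may normalize $\zeta_0=0$. Averaging these optimality relations gives the second inequality.

Since $\pi_{k-1}>0$, some account $\nu$ holds asset $k-1$, and so $\zeta_k-\zeta_{k-1}\ge t_\nu\ge0$. Every account that holds an asset $k\ge1$ satisfies $\zeta_k-\zeta_{k-1}\le t_\nu$. Consequently,

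$$\sum_{k\ge1}\pi_k(\zeta_k-\zeta_{k-1})\le\frac1{|O|}\sum_{\nu\in O}t_\nu\sum_{k\ge1}\hat y^\nu_k\le\bar t.$$

Finally, $\zeta_n-\zeta^T\pi=\sum_{k\ge1}(\zeta_k-\zeta_{k-1})\sum_{i<k}\pi_i$, and (17) gives the first inequality. □

*Proof of Theorem 2.2(iii)* By continuity of $\Gamma_\kappa$, we may assume that $c$ is rational. Fix $n$ and set

$$\vartheta\triangleq\frac{\kappa Bc}{1-\eta},\qquad q\triangleq\frac n{n+\vartheta}.$$

There are $N=GN_0/\eta$ accounts, all of wealth $1/N$. The ordinary accounts form a single group with assets $0,\dots,n$, and asset $k$ has score $ck/n$. Let $z$ be their average portfolio, and let $\mathbf 1_n$ be the portfolio concentrated on asset $n$. Define

$$\varrho\triangleq z-(1-\xi)\pi-\xi\mathbf 1_n,\qquad E\triangleq\xi+M\|\varrho\|^2,\qquad Q\triangleq M\|\mathrm{res}\|^2+E.$$

Since $z$ is a subvector of $X$ divided by $1-\eta$, the function $Q$ is a convex quadratic function of $X$ of the kind required in Sect. 4.1. Also $\min E(1,\cdot)=1$. By (14), for every $\tau\in T(\kappa B)$ the equilibrium minimizes (15) within $\varepsilon/2$. By (16), it satisfies $\|\varrho\|\le\varepsilon$.

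*Suppose that the Label Cover value is $1$.* For the incentives of Proposition 4.2(a), we have $\xi+(1+\eta)(1-\xi)\le1+5\varepsilon$, that is, $\xi\ge1-5\varepsilon/\eta$. Since $z_n\ge\xi-\varepsilon$,

$$\mathrm{OPT}(B)\ge(1-\eta)\,c\,(1-5\varepsilon/\eta-\varepsilon).\tag{18}$$

*Suppose that the value is at most $\varepsilon$.* Take any $\tau\in T(\kappa B)$, and apply Proposition 4.3 with $t_\nu=|O|\,b^\nu\tau^\nu c/n$. The two definitions of $\Pi$ then agree. Moreover, $\bar t\le\kappa Bc/n$ and $q/(1-q)=n/\vartheta$, so

$$\zeta_n-\zeta^T\pi\le1-\eta.$$

The left-hand side is at least $\pi_0\zeta_n$, which gives $\|\zeta\|\le\sqrt n\,q^{-n}$.

In Proposition 4.2(b), choose $(y')^\nu=(1-\xi')\hat y^\nu+\xi'\mathbf 1_n$. Then $E(\xi',y')=\xi'\le2\varepsilon$ and $\Pi(y')\ge\Pi(\hat y)$. It follows that

$$\begin{aligned}\xi&\le3\varepsilon+\Pi(y^O)-\Pi(\hat y)\\&\le3\varepsilon+\xi(\zeta_n-\zeta^T\pi)+\zeta^T\varrho\\&\le(1-\eta)\xi+(3+\sqrt n\,q^{-n})\varepsilon.\end{aligned}$$

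By (17), the score of the portfolio $\pi$ is

$$c\Big(1-\frac1n\sum_{k=1}^nq^k\Big)=c\Big(1-\frac{1-q^n}{\vartheta}\Big).$$

The control accounts contribute at most $\eta$ to the overall score. Since $z=(1-\xi)\pi+\xi\mathbf 1_n+\varrho$, we conclude that

$$\mathrm{OPT}(\kappa B)\le\eta+c\Big(1-\frac{1-q^n}\vartheta\Big)+\frac{(3+\sqrt n\,q^{-n})\varepsilon}{\eta}+\sqrt n\,\varepsilon.\tag{19}$$

As $\eta\to0$ and $n\to\infty$, the second term tends to $\Gamma_\kappa(c)$. Choose first $\eta$ and $n$, and then $\varepsilon$, so that the right-hand side of (18) is at least $c-\delta$ and that of (19) is at most $\Gamma_\kappa(c)+\delta$. These constants depend only on $c$, $\kappa$ and $\delta$. Theorem 4.1 completes the proof. □

**Remark 4.1** The lower bound persists if the equilibrium constraint is relaxed to $p(\tau,y)\le\min p(\tau,\cdot)+\varepsilon/2$, as in problem (7) of Cesarone et al. (2023). Given such a $y$, move every holding outside an account's group into that group. This decreases $p$ by at least the wealth moved, so the score changes by at most $\varepsilon/2$. The new profile is admissible and minimizes (15) within $\varepsilon$. Thus the relaxed optimum exceeds the right-hand side of (19) by at most $\varepsilon/2$.

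## 5 The role of the assumptions

The switch also shows that two hypotheses of Theorem 2.2(ii) are needed.

### 5.1 A dominant account

Since $\Gamma_\kappa(c)>0$ for $c>0$, the following result shows that the term $\gamma/\kappa$ cannot simply be deleted from Theorem 2.2(i), unless P = NP.

**Proposition 5.1** *Under Assumption A, with arbitrary wealths and any sufficiently small $\delta>0$, it is NP-hard to distinguish $\mathrm{OPT}(B)\ge\frac1{6\kappa}-\delta$ from $\mathrm{OPT}(\kappa B)\le\delta$.*

*Proof* Use one ordinary account, of wealth $1-\eta$. It has two assets, with scores $c=(1-\eta)/(6\kappa B)$ and $0$, and $z$ denotes the weight of the first. Let

$$Q=M\|\mathrm{res}\|^2+\tfrac1{12}(z-3\xi)^2+\tfrac16z.$$

This account contributes $z^2/12$ to the last sum in (14). Hence the equilibrium minimizes (15) within $\varepsilon$, with

$$E=\frac{(z-3\xi)^2+z^2+2z}{12}=\frac7{12}-(1-\xi)+\frac{(z-3\xi+2)^2+(1-z)^2}{12}.$$

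In case (a) of Proposition 4.2, the second expression gives $(1-z)^2\le60\varepsilon$. Thus $\mathrm{OPT}(B)\ge(1-\eta)c(1-\sqrt{60\varepsilon})$.

In case (b), compare with the portfolio that has $z=0$. Since $E\ge z/6$ and $\Pi\le\kappa Bcz=(1-\eta)z/6$, we get $\eta z/6\le3\varepsilon^2+\varepsilon$. Thus $\mathrm{OPT}(\kappa B)\le\eta+24\varepsilon/\eta$. It remains to choose $\eta$, and then $\varepsilon$, small enough. □

### 5.2 Market impact without symmetry

Suppose now that Assumption A is imposed only on the symmetric part of $\Omega$. The game (1) need not have a potential. However, (5) remains valid with $\nabla_{y^\nu}f$ replaced by $\nabla_{y^\nu}\theta_\nu$ at $\tau=0$. Summing over $\nu$ shows that the game is strongly monotone, so it still has a unique equilibrium that is continuous in $\tau$.

**Proposition 5.2** *In this setting, the common rate $\tau^\nu=\kappa B$ achieves a score of at least $\max\{0,\mathrm{OPT}(B)-1/\kappa\}$. For every $c\in(0,1]$ and sufficiently small $\delta>0$, it is NP-hard to distinguish*
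$$\mathrm{OPT}(B)\ge c-\delta\qquad\text{from}\qquad\mathrm{OPT}(\kappa B)\le\max\{0,c-1/\kappa\}+\delta,$$
*even when all accounts have the same wealth.*

*Proof* Let $y$ be the equilibrium for the common rate. Monotonicity and the two equilibrium conditions give $\sum_\nu(\bar\tau^\nu-\kappa B)(S_\nu(\bar y)-S_\nu(y))\ge0$. Hence $\kappa B\,(\mathrm{OPT}(B)-S(\tau))\le B$, which is the first claim.

For the second, let $c$ be rational. Apply Sect. 4.1 with $Q=M\|\mathrm{res}\|^2+\xi$, whose Hessian we now call $\Omega_0$, and with $N=GN_0/\eta$ accounts of equal wealth. One account outside the control groups is set aside as a *monitor*, and the others form $O$. Each $\nu\in O$ is a group by itself. It has two assets, with scores $c$ and

$$c_0\triangleq\max\{0,\,c-(1-\eta)/(\kappa B)\},$$

and $z_\nu$ denotes the weight of the first. The monitor is also a group by itself. It has assets $(\nu,+)$ and $(\nu,-)$ of score zero for each $\nu\in O$, and its portfolio is denoted by $w$. Put

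$$L(y,w)\triangleq M\sum_{\nu\in O}(w_{\nu,+}-w_{\nu,-})(z_\nu-\xi).$$

On admissible profiles, $L=X^TJX$ for a matrix $J$ whose nonzero columns correspond to the monitor's assets and whose nonzero rows correspond to other assets. Take $\Omega=\Omega_0+J-J^T$, and compute $\Lambda$ from this matrix. The symmetric part of $\Omega$ is $\Omega_0$, and equilibria are admissible as before.

Up to terms that the account concerned does not control, the skew part adds $-L$ to the monitor's objective and $L$ to every other objective. At equilibrium, the monitor therefore maximizes $L(y,\cdot)$ within $\varepsilon/4$, the range of its risk term. Given $w$, the other accounts play a convex potential game. They jointly minimize the sum of $L(\cdot,w)$ and the function (14), written with $\Omega_0$ and without the monitor. Since $\max_wL(y,w)=M\max_{\nu\in O}|z_\nu-\xi|$, their portfolios minimize (15) within $\varepsilon$, with

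$$E=\xi+M\max_{\nu\in O}|z_\nu-\xi|.$$

By (16), $|z_\nu-\xi|\le\varepsilon$ for all $\nu\in O$.

In case (a) of Proposition 4.2, we again have $\xi\ge1-5\varepsilon/\eta$. Thus $\mathrm{OPT}(B)\ge(1-2\eta)c(1-5\varepsilon/\eta-\varepsilon)$.

In case (b), compare with $z'_\nu=\xi'$ for all $\nu\in O$. This gives

$$\xi\le3\varepsilon+\kappa B(c-c_0)(\xi+\varepsilon)\le3\varepsilon+(1-\eta)(\xi+\varepsilon),$$

so $\xi\le4\varepsilon/\eta$. Thus $\mathrm{OPT}(\kappa B)\le\eta+c_0+4\varepsilon/\eta+\varepsilon$. Choose $\eta$, and then $\varepsilon$, small enough. □

Taking $\kappa=c=1$, we see that without symmetry it is NP-hard even to tell an optimal score near $1$ from one near $0$.

## 6 Conclusions

For long-only accounts of comparable size and under Assumption A, the best polynomial-time guarantee for the budgeted ESG problem is exactly the curve $\Gamma_\kappa$, unless P = NP. The schedule that attains it is simple. When all accounts are small and an attainable target is given, a random ranking does as well in expectation, in the worst case, as any polynomial-time algorithm that knows all returns, risks and trading costs. Symmetry of market impact is essential: with no extra budget, dropping it raises the best additive error from $1-1/e$ to the trivial value $1$.

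These are worst-case results. The hard instances have many assets, account-dependent expected returns and strong market impact, and particular data may allow much better performance. We have not determined the exact curve when a few large accounts coexist with many small ones, nor whether common expectations make the problem easier.
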